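# Is the Local Minimax Risk of Policy Evaluation Attainable? An Analysis at Every Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\ell_\infty$ policy evaluation in a discounted Markov reward process with effective horizon $H$, given $N$ samples per state from a generative model. Khamaru, Pananjady, Ruan, Wainwright and Jordan proposed a non-asymptotic local minimax risk as a benchmark for this problem. They matched it when $N\gtrsim H^3$ and an instance-dependent condition holds, and asked whether such requirements are necessary. We remove both requirements and determine the cost of doing so. For every instance and every $N\ge1$, a single estimator comes within a factor
$$1+(H^2/N)^{1/4}+H/N$$
of the local minimax risk, up to logarithms. A matching lower bound, valid once $N\gtrsim\log^2H$, shows that no estimator achieves a smaller factor. Thus uniform instance-optimality begins at $N\approx H^2$, and there is a second transition at $N\approx H^{2/3}$, well below the horizon.

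## 1 Introduction

Policy evaluation is the task of estimating the long-term reward of a fixed policy from sampled transitions. Its difficulty varies greatly between problems with the same discount factor $\gamma$. It is therefore natural to compare an estimator with a benchmark tailored to the instance.

Khamaru et al. [1] took as their benchmark the risk against the hardest single alternative. They proved a lower bound on this risk, and showed that variance-reduced temporal difference (TD) learning matches the bound up to logarithms. Their upper bound needs $N\gtrsim H^3$ samples per state, where $H=1/(1-\gamma)$. Their lower bound needs $N\ge\gamma^2H^2$ and a further condition that can be arbitrarily demanding. They left the necessity of these conditions open.

This paper answers a quantitative form of that question. For a given pair $(N,H)$, how close can one estimator come to the benchmark at all instances simultaneously?

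### 1.1 Related work

**Asymptotic theory.** Averaged stochastic approximation is asymptotically efficient [9], and it attains the local asymptotic minimax risk for policy evaluation [1]. The obstructions studied here disappear in that limit.

**Non-asymptotic theory.** Worst-case rates under a generative model go back to Azar et al. [7]. Li et al. [3] showed that the plug-in estimator attains them once $N\gtrsim H$, up to logarithms. See [8] for a recent account.

**Instance-dependent results.** The closest work is [1]. The plug-in estimator has instance-dependent bounds for $N\gtrsim H^2$ [2] and for $N\gtrsim H$ [3]. These bounds add standard deviations across states where the local minimax risk adds variances, so they can be much larger than that risk. Mou et al. [4] obtain the correct leading term for general contractive fixed-point problems, after a burn-in polynomial in $H$. Related results cover linear function approximation [5] and $Q$-learning [6]. To our knowledge, no published result bounds the error by a sharp multiple of the local minimax risk at all sample sizes.

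**Two-point benchmarks and techniques.** The benchmark comes from Cai and Low [10] and Donoho and Liu [11]. Compton and Valiant [12] study its attainability in location estimation. We also use the following ideas.

- Trajectories have been assembled from stored transitions in [14, 15], and Monte Carlo returns are Rao–Blackwellized in [13].
- Medians of batch estimates were used for policy evaluation in [2].
- Our variance bound adapts the revealment argument of Schramm and Steif [16].
- One of our lower bounds uses priors with matching moments [17, 18].
- Our search for a low-congestion family of trajectories is inspired by parallel packing algorithms [19].

### 1.2 Contributions

**The size of the local minimax risk.** Theorem 1 determines the risk up to constants. Its sample size condition involves the expected number of visits to a single state, which can be far smaller than $H$.

**Suboptimality of every estimator.** Theorem 2 shows that every estimator exceeds the local minimax risk, at some instance, by the factor
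$$\Pi(N,H):=1+\Big(\frac{H^2}{N}\Big)^{1/4}+\frac HN$$
up to logarithms.

**An optimal guarantee without burn-in.** Our main result, Theorem 3, attains this factor for every instance and every sample size. There are three regimes.

| Samples per state | Optimal factor, up to logarithms |
|---|---|
| $N\ge H^2$ | $1$ |
| $H^{2/3}\le N\le H^2$ | $(H^2/N)^{1/4}$ |
| $\log^2 H\lesssim N\le H^{2/3}$ | $H/N$ |

These results are statistical. Unlike the algorithm of [1], our estimator stores the data, and we make no claim about its running time.

### 1.3 Notation

Let $[n]=\{1,\dots,n\}$ and $\|v\|_{\rm sp}=\max_iv_i-\min_iv_i$. The letters $c,C$ denote positive universal constants that may vary between occurrences. The constants $c_0,c_1,C_0$ are universal and fixed. We write $x\lesssim y$ for $x\le Cy$. For $D$ states and a failure probability $\delta\in(0,1)$, we set $L=\log(8DN/\delta)$ and write $x\lessapprox y$ for $x\le CL^Cy$.

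## 2 Background and problem formulation

### 2.1 Markov reward processes and value functions

An instance $\mathcal P=(P,r)$ consists of a transition matrix on $[D]$, with rows $P_i$, and a reward vector. For a known $\gamma\in(0,1)$, its value function is
$$\theta=\theta(\mathcal P)=Ur,\qquad U=(I-\gamma P)^{-1}.$$

Let $(X_t)$ be the Markov chain, and let $\zeta$ be an independent time with $\mathbb P(\zeta>t)=\gamma^t$. Then $U_{ji}$ is the expected number of visits to $i$ before time $\zeta$, starting from $j$. Let $h_{ji}$ be the probability of at least one such visit. The column $h_{\cdot i}$ does not depend on the row $P_i$, and
$$U_{ji}=h_{ji}U_{ii},\qquad h_{ji}=\gamma P_jh_{\cdot i}\ \ (j\ne i),\qquad 1/U_{ii}=1-\gamma P_ih_{\cdot i}.\tag{1}$$

### 2.2 Observation model

At each state $i$ we observe $N$ pairs, each consisting of a next state drawn from $P_i$ and a reward drawn from $\mathcal N(r_i,\sigma_r^2)$. All draws are independent, and $\sigma_r=0$ is allowed.

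### 2.3 The local minimax risk

As in [1], define
$$\mathfrak M_N(\mathcal P)=\sup_{\mathcal P'}\ \inf_{\hat\theta}\ \max_{\mathcal Q\in\{\mathcal P,\mathcal P'\}}\sqrt N\,\mathbb E_{\mathcal Q}\|\hat\theta-\theta(\mathcal Q)\|_\infty .$$
We work with the unnormalized version $m=m(\mathcal P):=\mathfrak M_N(\mathcal P)/\sqrt N$.

## 3 Main results

**Local complexity measures.** Let $\sigma_i^2$ be the variance of $\theta$ under $P_i$. The functionals of [1] are
$$\nu=\max_\ell\Big(\sum_iU_{\ell i}^2\sigma_i^2\Big)^{1/2},\qquad \rho=\sigma_r\max_\ell\Big(\sum_iU_{\ell i}^2\Big)^{1/2},\qquad b=H\|\theta\|_{\rm sp}.$$
Up to logarithms and an initialization term, Theorem 2 of [1] bounds the error for $N\gtrsim H^3$ by
$$\frac{\gamma\nu+\rho}{\sqrt N}+\frac bN.\tag{2}$$
With $\varsigma_i^2=\sigma_r^2+\gamma^2\sigma_i^2$, we also define
$$G=\max_iU_{ii}\in[1,H],\qquad s=\gamma\|\theta\|_{\rm sp},\qquad Q=\max_\ell\sum_iU_{\ell i}U_{ii}\varsigma_i^2 .$$

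### 3.1 The size of the local minimax risk

**Theorem 1.** *Let $\Psi=(\gamma\nu+\rho)/\sqrt N+Gs/N$.*

*(a) If $N\ge G/2$, then $m\ge c\Psi$.*

*(b) If $N\ge CG\log(eH)$, then $m\le C\Psi$.*

Part (a) strengthens Theorem 1 of [1]. It adds a term, weakens the condition $N\ge\gamma^2H^2$, and drops the condition $N\ge b^2/\nu^2$.

### 3.2 Suboptimality of every estimator

**Theorem 2.** *Let $\sigma_r=0$.*

*(a) Suppose that $C\log^2(eH)\le N\le H^2$. There is a $D\le CH^6$ such that, for every estimator, some $D$-state instance with $m>0$ satisfies*
$$\mathbb P\Big(\|\hat\theta-\theta\|_\infty\ge \frac{c\,\Pi(N,H)}{\log^7H}\,m\Big)\ge\frac14 .$$

*(b) Suppose that $2\le H\le N\le H^2$. There is a $D\le CH^2$ such that, for every estimator, some $D$-state instance with $b>0$ satisfies*
$$\mathbb P\Big(\|\hat\theta-\theta\|_\infty\ge c\Big(\frac{H^2}N\Big)^{1/4}\Big(\frac{\gamma\nu}{\sqrt N}+\frac bN\Big)\Big)\ge\frac14 .$$

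By part (b), even the guarantee (2), with its generous second term, cannot be extended below $N\approx H^2$.

The two nonconstant terms of $\Pi$ have different sources. The first arises from the interaction of two errors: not knowing which states are reached, and not knowing their drifts. The second arises because sojourn times longer than $N$ cannot be identified.

### 3.3 Policy evaluation without burn-in

#### 3.3.1 A single batch

A *design* consists of a law for $X_0$ and a stopping time $\tau$ for the chain, which may use auxiliary randomness. We require the departure counts $Z_i=\#\{t<\tau:X_t=i\}$ to be at most a fixed integer $K$ on every path. The *load* of state $i$ is $w_i=\mathbb EZ_i$.

A *batch* consists of $n\ge K$ observations at each state. We run a design on a batch as follows. At every step, the walk draws uniformly an observation at its current state that it has not yet used. It collects that observation's reward $R_t$ and moves to its next state.

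For a functional $\Phi$ of the stopped walk and the auxiliary randomness, let $\langle\Phi\rangle$ be its conditional expectation given the batch. This is a function of the data. We use two kinds of estimates.

- To *estimate* $\mathbb E\Phi$, we take the median of $\langle\Phi\rangle$ over several batches.
- The *value estimate* of a design is the median over batches of $H\langle Y\rangle/\langle\tau\rangle$, where $Y=\sum_{t<\tau}R_t$ and $0/0=0$.

#### 3.3.2 Overall algorithm

If $N<C_0L^5$, output $H$ times the empirical mean reward vector. Otherwise, split the data into three nearly equal parts. Below, $c_1$ is a small constant, and $C_0$ is large enough that $K_1\ge K\ge2$.

**Stage I.** Divide the first part into $\lceil C\log(2D/\delta)\rceil$ batches of size $n_1$, and set $K_1=\lfloor c_1n_1/L\rfloor$. Let $\chi$ be the first time at which the walk is at a state that it has already left $K_1$ times.

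For each state $\ell$, take the design $X_0=\ell$, $\tau=\min(\zeta,\chi)$, and estimate $q_\ell=\mathbb P_\ell(\zeta>\chi)$. If all these estimates are at most $1/4$, output the $D$ value estimates. Otherwise go to Stage II.

**Stage II.** In this case some state is visited so often that its samples run out. We will show that then $\|\theta\|_{\rm sp}\lessapprox m$, so only one number needs to be estimated. We look for short walks that overlap little and whose rewards fluctuate little.

Let $\tilde r$ be the empirical mean reward vector of the second part, and let $\Delta=\|\tilde r\|_{\rm sp}$. Divide the third part into $\lceil CL^3\rceil$ *rounds*, each containing $\lceil CL\rceil$ batches of size $n_2$. Let $K$ be the largest power of two not exceeding $c_1n_2/L$.

A *candidate* is a triple $(g_0,\Lambda,\bar w)$ with
$$g_0\in\min_i\tilde r_i+\tfrac{\Delta}{K}\{0,1,\dots,K\},\qquad \Lambda\in\Delta\{1,2,4,\dots,K\},\qquad \bar w\in\{1,2,4,\dots,K\}.$$
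Walks are now subject to rules of two kinds.

- The *sum rule* requires all partial sums of $\tilde r(X_t)-g_0$, over the departures made, to lie in $[-\Lambda,\Lambda]$.
- A *cap* $(\mathcal B,u)$ allows at most $u|\mathcal B|/8$ departures in total from the set $\mathcal B$.

A walk stops after $K$ steps, or just before a departure that would break a rule. It *survives* if $\tau=K$.

> **Search$(g_0,\Lambda,\bar w)$.** Begin with $\mathcal S=[D]$ and the sum rule. Rules are never removed. While $\mathcal S\neq\emptyset$:
>
> 1. Let $X_0$ be uniform on $\mathcal S$. For $u=K,K/2,\dots,2\bar w$, set $\mathcal B=[D]$ and repeat the following $\lfloor\log_2D\rfloor+2$ times: estimate the current loads, delete from $\mathcal B$ the states whose estimate is below $3u/8$, and add the cap $(\mathcal B,u)$.
> 2. Estimate the survival probability from each $j\in\mathcal S$. Let $\mathcal S'$ contain the states whose estimate is at least $1/2$. If $|\mathcal S'|\ge|\mathcal S|/2$, *succeed* and return the current design. Otherwise replace $\mathcal S$ by $\mathcal S'$.

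There are at most $\lfloor\log_2D\rfloor+1$ passes, and hence $O(L^3)$ caps and estimation steps. The $t$-th estimation step of every candidate uses round $t$.

Among the successful candidates, choose one that minimizes $\bar w\Lambda$. Compute the value estimate of its design on the last round, which is reserved for this purpose, and output it in every coordinate. If no candidate succeeds, output zero.

#### 3.3.3 Instance-dependent guarantees

**Theorem 3.** *The estimator above uses only the data, $\gamma$ and $\delta$. For every instance and every $N\ge1$, the following statements hold with probability at least $1-\delta$.*

*(a) With no condition on the sample size,*
$$\|\hat\theta-\theta\|_\infty\le CL^C\;\Pi(N,H)\;\frac{\mathfrak M_N(\mathcal P)}{\sqrt N}.$$

*(b) If $N\ge CGL^5$, then*
$$\|\hat\theta-\theta\|_\infty\le C\Big\{\sqrt{\frac{\log(2D/\delta)}N}\,(\gamma\nu+\rho)+\frac{L^2\sqrt{GQ}}N+\frac sN\Big\}.\tag{3}$$

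**Comparison with variance-reduced TD.** Since $U_{ii}\varsigma_i\le\gamma\nu+\rho$ and $U_{ii}\ge1$, we have $\sqrt{GQ}\le H(\gamma\nu+\rho)$. For $N\ge CH^2L^5$, the middle term of (3) is therefore absorbed by the first. This gives the error bound of [1, Theorem 2] with no initialization term and with $b$ replaced by $s\le b/H$.

**Comparing the upper and lower bounds.** The instances in Theorem 2 have $L\lesssim\log H$ for constant $\delta$. Hence Theorems 2(a) and 3(a) match up to powers of $\log H$.

## 4 Proofs

### 4.1 Proof of Theorem 1

For an alternative $\mathcal P'=(P',r')$, with value $\theta'$ and resolvent $U'$, define
$$d_i^2=1-\sum_j\sqrt{P_{ij}P'_{ij}},\qquad d^2=\sum_id_i^2+\frac{\|r-r'\|_2^2}{8\sigma_r^2}.$$
When $\sigma_r=0$, the last term is $0$ if $r'=r$ and $+\infty$ otherwise. We will use
$$\theta'-\theta=U'\big(r'-r+\gamma(P'-P)\theta\big),\qquad |(P'_i-P_i)\theta|\le2\sqrt2\,\sigma_id_i+2\|\theta\|_{\rm sp}d_i^2.\tag{4}$$
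For the inequality, center $\theta$ at $P_i\theta$, write $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$, and apply Cauchy–Schwarz.

The next three lemmas are proved in Appendix A.

**Lemma 1.** *We have*
$$\tfrac14\sup_{Nd^2\le1/8}\|\theta'-\theta\|_\infty\le m\le\sup_{\mathcal P'}e^{-Nd^2}\|\theta'-\theta\|_\infty.$$

**Lemma 2.** *Let $v\ge0$ and $W=\sum_{t<\zeta}v(X_t)$.*

*(a) If $\mathbb P_j(W\le x)\ge p$ for all $j$, then $\|Uv\|_\infty\le(x+\|v\|_\infty)/p$.*

*(b) If a starting law $\mu$ satisfies $\sum_i(\mu U)_id_i^2\le c_0$, then the laws of $(X_0,\dots,X_\zeta)$ under $P$ and $P'$ are within $1/4$ in total variation.*

*(c) If $G\sum_id_i^2\le c_0$, then $\|Uv\|_\infty$ and $\|U'v\|_\infty$ are within a factor $10$ of each other.*

**Lemma 3.** *The following hold for every $N\ge1$.*

*(a) $\rho\lesssim\sqrt N\,m$.*

*(b) For all $i,j$, we have $\gamma|\theta_j-P_i\theta|\lesssim m\,(N/U_{ii}+1-h_{ji})$. In particular, $s\lesssim m(1+N/G)$.*

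*(c) Let $0<\gamma_0\le\gamma$, and suppose that $U^0=(I-\gamma_0P)^{-1}$ has diagonal entries at most $2N$. Then $\nu_0:=\max_\ell(\sum_i(U^0_{\ell i})^2\sigma_i^2)^{1/2}$ satisfies $\gamma\nu_0\lesssim\sqrt N\,m$. Here $\sigma_i$ is still defined through $\theta$.*

Part (a) of the theorem follows from Lemma 3 with $\gamma_0=\gamma$.

For part (b), let $v=|r'-r|+\gamma|(P'-P)\theta|$. If $Gd^2\le c_0$, then (4), Lemma 2(c) and Cauchy–Schwarz give
$$\|\theta'-\theta\|_\infty\le10\|Uv\|_\infty\lesssim(\gamma\nu+\rho)d+Gsd^2 .$$
After multiplication by $e^{-Nd^2}$, this is $O(\Psi)$.

If $Gd^2>c_0$, the sample size condition gives $e^{-Nd^2/2}\le1/H$. Also $\|\theta'-\theta\|_\infty\lesssim H(s+\sigma_rd)$. Therefore
$$e^{-Nd^2}\|\theta'-\theta\|_\infty\lesssim e^{-Nd^2/2}(s+\sigma_rd)\lesssim \frac{Gs}N+\frac{\sigma_r}{\sqrt N}\le\Psi .$$
Lemma 1 completes the proof. ∎

### 4.2 Proof of Theorem 2

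#### 4.2.1 First construction: hidden destinations

Fix an integer $T\ge H/N$ and a number $p\in[1/H,1]$. Set $B=\lceil H^2\rceil$ and $\varepsilon=1/(4N\sqrt{Tp})$. Both of our choices of $(T,p)$ will satisfy $\varepsilon\le p/4$. Note that $\gamma\ge1/2$.

There are $T$ *hubs* and $2B$ *leaves*, the leaves being indexed by $(j,a)\in[B]\times\{\pm1\}$. Each leaf has a center and two tips. The tips have rewards $+1$ and $-1$, and all other rewards are zero. The hidden parameters are $\omega\in\{\pm1\}$ and $\eta\in\{\pm1\}^B$, and the transitions are as follows.

- A hub moves to a uniform hub with probability $1-p$. Otherwise it draws $j$ uniformly and moves to the center of leaf $(j,\eta_j)$.
- The center of leaf $(j,a)$ moves to its positive tip with probability $(1+\omega\eta_ja\varepsilon)/2$, and otherwise to its negative tip.
- A tip moves to a uniform hub with probability $p$, and otherwise to its center.

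**Values.** All hubs have the same value $V$. Let $y_{\pm}$ be the value of a center whose next reward has mean $\pm\varepsilon$. The Bellman equations give
$$\big(1-\gamma^2(1-p)\big)(y_\pm-V)=\pm\gamma\varepsilon-(1-\gamma^2)V,\qquad(1-\gamma)V=\gamma p\,(y_\omega-V).$$
Hence $y_\omega-V=\gamma\omega\varepsilon/z$, where $z=1-\gamma^2(1-p)+\gamma(1+\gamma)p\in[p,5p]$. It follows that
$$H\varepsilon/20\le\omega V\le H\varepsilon,\qquad|y_\pm-V|\le3\varepsilon/p.$$
A tip whose center has value $y$ has value $V\pm1-(1-\gamma)V+\gamma(1-p)(y-V)$. Thus $1\lesssim\|\theta\|_{\rm sp}\lesssim1$.

**Complexity measures.** For a hub $i$, we have $U_{\ell i}\le\mathbf 1\{\ell=i\}+H/T$ and $\sigma_i^2\le\varepsilon^2/p$.

A stay in a leaf lasts at most $2/p$ steps on average, and a given leaf is entered with probability at most $p/B$ per step. So for a leaf state $i$,
$$U_{\ell i}\le(2/p)\mathbf 1\{\ell\text{ is in the leaf of }i\}+2H/B.$$
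Using $H\le NT$, we obtain
$$G\lesssim\frac1p+\frac HT,\qquad\nu^2\lesssim\frac1{p^2}+\Big(1+\frac{H^2}T\Big)\frac{\varepsilon^2}p\lesssim\frac1{p^2}.\tag{5}$$

**Indistinguishability.** Draw $\eta$ uniformly. Condition on the random choices made at the hubs, and on $\eta_j$ for every index $j$ that some hub has drawn. These variables have the same law under both values of $\omega$, and on average at most $NTp$ indices are drawn.

For an index that was not drawn, $\omega\eta_j$ is uniform, so its data carry no information about $\omega$. The data at the tips carry none either. For a drawn index, the two centers contribute Kullback–Leibler divergence at most $6N\varepsilon^2$.

The divergence between the two mixtures is thus at most $6N^2Tp\varepsilon^2=3/8$. By Pinsker's inequality, their total variation distance is below $1/2$. Every estimator therefore satisfies
$$\mathbb P\Big(\|\hat\theta-\theta\|_\infty\ge\frac{H}{80N\sqrt{Tp}}\Big)\ge\frac14\tag{6}$$
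at some instance of the family.

**Proof of part (b).** Take $T=1$ and $p=\sqrt N/H$. Since $p\ge N^{-1/2}$, we have $\varepsilon\le p/4$. By (5), $\gamma\nu/\sqrt N+b/N\lesssim H/N$. The threshold in (6) is of order $(H/N)(H^2/N)^{1/4}$, as required.

**The term $(H^2/N)^{1/4}$ in part (a).** Take $p=1$ and $T=\lceil H/\sqrt N\rceil$. Then $G\lesssim\sqrt N$ and $\nu\lesssim1$. Since $N\ge C\log^2(eH)$, Theorem 1(b) gives $m\lesssim N^{-1/2}$. The threshold in (6) is of order $H^{1/2}N^{-3/4}\gtrsim(H^2/N)^{1/4}m$.

#### 4.2.2 Second construction: hidden sojourn times

Set $T=2\lceil H^4\rceil$, $B=\lceil H^2\rceil$, $k=\lceil\log_2T\rceil+5$ and $p_0=1/(32Nk^2)$. The hypothesis of part (a) makes $H$ as large as we wish. If $H<1/p_0$, then $H/N\lesssim\log^2H$ and the first construction already proves part (a). So assume $H\ge1/p_0$.

There are $T$ hubs, half with reward $+1$ and half with reward $-1$. Each hub has $B$ private leaves, which are now single states with reward zero. A *jump* is a move to a uniform hub.

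- Hub $i$ jumps with probability $p_i$, and otherwise moves to one of its leaves chosen uniformly.
- A leaf jumps with probability $p_0$, and otherwise returns to its hub.

Let $z_0=1-\gamma^2(1-p_0)\in[p_0,3p_0]$. For parameters $x_i\in[1,k^2]$, put
$$p_i=\frac{z_0(x_i-1)}{1-z_0}\le\frac1{8N},\qquad\text{so that}\qquad1-\gamma^2(1-p_0)(1-p_i)=z_0x_i .$$
Let $V_i$ be the hub values and $\bar V$ their average. The Bellman equations give
$$z_0x_i(V_i-\bar V)=r_i-(1-\gamma)\big(1+\gamma(1-p_i)\big)\bar V.$$
Dividing by $x_i$ and summing yields
$$\bar V=H\,\frac{\sum_ir_i/x_i}{\sum_i(1+\gamma(1-p_i))/x_i}.\tag{7}$$
In particular $|\bar V|\le H$, and so $\|\theta\|_{\rm sp}\lesssim1/p_0$.

The following lemmas are proved in Appendix B.

**Lemma 4.** *There are distributions $\mu_+,\mu_-$ on $[1,k^2]$ with equal moments up to order $k-2$ and with $\mathbb E_{\mu_+}[1/x]-\mathbb E_{\mu_-}[1/x]\ge2k^{-3/2}$.*

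**Lemma 5.** *Every instance of this family has $m\lesssim N\log^5H$.*

Under hypothesis $\omega\in\{\pm1\}$, draw the $x_i$ independently from $\mu_{\omega r_i}$. The average $T^{-1}\omega\sum_ir_i/x_i$ has mean at least $k^{-3/2}$ and variance at most $1/T$. By (7) and Chebyshev's inequality, $\omega\bar V\ge Hk^{-3/2}/4$ with probability at least $0.9$.

The data depend on $x_i$ only through the number of jumps seen at hub $i$, which is $\mathrm{Bin}(N,p_i)$. Expand its mass function as
$$\binom Na p^a(1-p)^{N-a}=\sum_{l\ge a}(-1)^{l-a}\binom Nl\binom la p^l.$$
Since $p_i$ is affine in $x_i$, the terms with $l\le k-2$ have equal means under both priors. The total variation distance between the two mixtures is therefore at most
$$T\sum_{l\ge k-1}\Big(2N\cdot\frac1{8N}\Big)^l\le0.1.$$

Consequently, every estimator has error at least $Hk^{-3/2}/4$ with probability at least $0.45-0.1$ at some instance. By Lemma 5, this error is at least $cHm/(N\log^7H)$.

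Taking the better of the two constructions proves part (a). In both of them $m>0$, by Lemma 3(b). ∎

### 4.3 Proof of Theorem 3

We repeatedly use a standard fact about medians. If independent estimates are each accurate with probability at least $3/4$, then the median of $C\log(1/\delta')$ of them is accurate with probability at least $1-\delta'$. With suitable constants, all the events used below hold together with probability at least $1-\delta$.

Define the martingales
$$M_t=\sum_{t'<t}\big(R_{t'}+\gamma\theta(X_{t'+1})-\theta(X_{t'})\big),\qquad M^\circ_t=\gamma\sum_{t'<t}\big(\theta(X_{t'+1})-(P\theta)(X_{t'})\big).$$
The key estimate, proved in Appendix C.1, has no dependence on the horizon.

**Lemma 6.** *Consider a design with $Z_i\le K\le c_1n/L$, run on a batch of size $n\le N$. For every square-integrable functional $\Phi$,*
$$\mathbb E\langle\Phi\rangle=\mathbb E\Phi,\qquad\operatorname{Var}\langle\Phi\rangle\le\frac{32L\|w\|_\infty}n\,\mathbb E\Phi^2\le32c_1\mathbb E\Phi^2.\tag{8}$$
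*Moreover,*
$$\mathbb E\langle M_\tau\rangle^2\lesssim\frac1n\sum_iw_i^2\varsigma_i^2+\frac{L^2\|w\|_\infty}{n^2}\sum_i\varsigma_i^2\,\mathbb EZ_i^2.\tag{9}$$

For small $c_1$, it follows from (8) that every probability estimated by the algorithm is accurate to within $1/8$.

#### 4.3.1 Very small samples

Suppose that $N<C_0L^5$. Since $|Hr_i-\theta_i|=H\gamma|\theta_i-P_i\theta|\le Hs$, the error is at most $Hs+CH\sigma_r\sqrt{L/N}$. By Lemma 3(a,b), this is $\lesssim HN\sqrt L\,m\lessapprox(H/N)m$.

From now on $N\ge C_0L^5$, so that $K_1\gtrsim N/L^2$ and $K\gtrsim N/L^5$.

#### 4.3.2 Stage I

From state $i$, the chain returns to $i$ before time $\zeta$ with probability $1-1/U_{ii}\le\gamma$. Hence
$$1-\frac{K_1}{U_{\ell\ell}}\le q_\ell\le\min\{\gamma^{K_1},D(1-1/G)^{K_1}\}\le\gamma\min\{1,De^{-(K_1-1)/G}\}.\tag{10}$$

Suppose that Stage I produces the output. Then every $q_\ell$ is at most $3/8$, and so $G\le2K_1\le N$.

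Let $E=\mathbf 1\{\zeta>\chi\}$. Averaging over $\zeta$ weights step $t$ by $\gamma^t$, after which the value terms in $M_\tau$ telescope. This gives $\langle\tau\rangle=H(1-\langle E\rangle)$ and
$$H\frac{\langle Y\rangle}{\langle\tau\rangle}-\theta_\ell=\frac{\langle M_\tau\rangle-\big\langle E\,(\theta(X_\tau)-\theta_\ell)\big\rangle}{1-\langle E\rangle}.$$
For this design, $w_i\le U_{\ell i}\le G$ and $\mathbb EZ_i^2\le2U_{\ell i}U_{ii}$. By Lemma 6 and Markov's inequality, each batch satisfies, with probability at least $3/4$,
$$\langle E\rangle\le\min\{1/2,16q_\ell\},\qquad|\langle M_\tau\rangle|\lesssim\frac{\gamma\nu+\rho}{\sqrt{n_1}}+\frac{L\sqrt{GQ}}{n_1}.$$
Taking medians gives
$$\|\hat\theta-\theta\|_\infty\lesssim\sqrt{\frac{\log(2D/\delta)}N}(\gamma\nu+\rho)+\frac{L^2\sqrt{GQ}}N+s\min\{1,De^{-(K_1-1)/G}\}.\tag{11}$$

**Proof of part (b).** If $N\ge CGL^5$, then $De^{-(K_1-1)/G}\le1/(8N)$. By (10), Stage I does produce the output, and (11) gives (3).

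**Part (a) when Stage I produces the output.** Since $G\le N$, Theorem 1(a) applies. The first term of (11) is $\lessapprox m$, and the last is $\lesssim sLG/K_1\lessapprox m$.

For the middle term, note that $Q\le H(G\sigma_r^2+\gamma\nu s)$ and $G\sigma_r\le\rho$. Therefore
$$\frac{GQ}{N^2}\le\frac HN\cdot\frac{\rho^2}N+\frac H{\sqrt N}\cdot\frac{\gamma\nu}{\sqrt N}\cdot\frac{Gs}N\lesssim\frac H{\sqrt N}\,m^2 .$$
The error is thus $\lessapprox(1+(H^2/N)^{1/4})\,m$.

#### 4.3.3 Stage II

Now some $q_\ell$ is at least $1/8$. By (10), $\gamma^{K}\ge\gamma^{K_1}\ge1/8$ and $G\ge K_1/\log(8D)$. Lemma 3, the bound $\sigma_r\le\rho/G$ and Gaussian concentration then give
$$\|\theta\|_{\rm sp}\lessapprox m,\qquad\sqrt N\sigma_r\lessapprox m,\qquad K\|\tilde r-r\|_\infty\lessapprox m,\qquad\Delta\lessapprox m.\tag{12}$$
The last bound uses $\|r\|_{\rm sp}\le2\|\theta\|_{\rm sp}$. We condition on $\tilde r$ from here on.

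Let $g=(1-\gamma)\theta_1$. The Bellman equation yields
$$\sum_{t'<t}(r(X_{t'})-g)=M_t^\circ+(1-\gamma)\sum_{t'<t}(\theta(X_{t'})-\theta_1)+\gamma(\theta(X_0)-\theta(X_t)).$$
Since $(1-\gamma)K\le\log8$, on every path and for every $t\le K$,
$$\Big|\sum_{t'<t}(\tilde r(X_{t'})-g)-M^\circ_t\Big|\lessapprox m,\qquad\Big|\sum_{t'<t}(R_{t'}-g)-M_t\Big|\lessapprox m.\tag{13}$$

The next two lemmas, proved in Appendices C.2 and C.3, describe the search.

**Lemma 7.** *With probability at least $1-\delta/4$, the following hold for all candidates.*

*(a) A returned design satisfies $\|w\|_\infty\le\bar w$ and $\mathbb P(\tau=K)\ge3/16$.*

*(b) The search succeeds if, for every list of caps that it could generate, some starting state survives with probability at least $5/8$.*

**Lemma 8.** *Some candidate satisfies the condition in Lemma 7(b) and has $\bar w\Lambda\lessapprox m\,(N+N^{5/2}/H)$.*

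The selected candidate therefore obeys the bound in Lemma 8. We analyze its design in three steps.

**Step 1: quadratic variation.** By the sum rule and (13), $|M^\circ_\tau-\tau(g_0-g)|\lessapprox\Lambda+m$. Since $\mathbb EM^\circ_\tau=0$ and $\mathbb E\tau\ge3K/16$, it follows that $K|g_0-g|\lessapprox\Lambda+m$. Hence $|M^\circ_\tau|\lessapprox\Lambda+m$, and
$$\sum_iw_i\varsigma_i^2=\sigma_r^2\,\mathbb E\tau+\mathbb E(M^\circ_\tau)^2\lessapprox(\Lambda+m)^2 .$$
Because $\sum_iw_i\le N$, Cauchy–Schwarz gives $\sum_iw_i\varsigma_i\lessapprox\sqrt N(\Lambda+m)$.

**Step 2: variance.** Let $\gamma_0=\min(\gamma,1-1/N)$, so that $\gamma_0^K\ge1/8$ and $U^0_{ii}\le N$. If $\mu$ is the starting law, then $w\le8\mu U^0$ and $\mathbb EZ_i^2\le16w_iU^0_{ii}$. Lemma 3(a,c) and convexity give
$$\sum_iw_i^2\varsigma_i^2\lesssim Nm^2,\qquad U^0_{ii}\varsigma_i\lesssim\sqrt N\,m.$$
Substituting into (9), and using Step 1 and Lemma 8,
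$$\mathbb E\langle M_\tau\rangle^2\lessapprox m^2+\frac{\bar w}{N}\,m(\Lambda+m)\lessapprox m^2\Big(1+\frac{N^{3/2}}H\Big).$$

**Step 3: the ratio.** By (8), $\langle\tau\rangle\ge K/8$ with probability at least $0.9$. By (13), $|\langle Y\rangle-g\langle\tau\rangle|\lessapprox|\langle M_\tau\rangle|+m$. So each batch satisfies, with probability at least $3/4$,
$$\Big|H\frac{\langle Y\rangle}{\langle\tau\rangle}-\theta_1\Big|\lessapprox\frac HN\Big(1+\frac{N^{3/4}}{\sqrt H}\Big)m=\Big(\frac HN+\Big(\frac{H^2}N\Big)^{1/4}\Big)m .$$
Taking the median and adding $\|\theta\|_{\rm sp}\lessapprox m$ proves part (a). ∎

## 5 Discussion

The two-point local minimax risk describes what one estimator can achieve across all instances precisely when $N\gtrsim H^2$, up to logarithms. With fewer samples, mixtures of alternatives are harder than any single alternative, and $\Pi(N,H)$ measures the worst-case gap.

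Several questions remain. We have not optimized the logarithmic factors, and our lower bound does not cover $N\lesssim\log^2H$. The hard instances have a number of states polynomial in $H$, so a smaller factor may be possible on small state spaces. It is also open whether a streaming algorithm with $O(D)$ memory can attain Theorem 3(a).

## Appendix A. Proofs of auxiliary lemmas for Theorem 1

### A.1 Proof of Lemma 1

This is Le Cam's two-point argument. The Hellinger affinity $A$ between the two laws of the data lies in $[1-Nd^2,e^{-Nd^2}]$.

If $Nd^2\le1/8$, their total variation distance is at most $\sqrt{1-A^2}\le1/2$. The larger of the two risks is then at least $\|\theta'-\theta\|_\infty/4$.

Conversely, the two error probabilities of the likelihood ratio test sum to at most $A$. Reporting the value function of the selected instance gives the upper bound. ∎

### A.2 Proof of Lemma 2

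Part (a) is a form of Khasminskii's argument. Part (b) is a weak form of Hellinger subadditivity [20], which we prove directly.

(a) Apply the Markov property at the first time the partial sum exceeds $x$. This gives $\|Uv\|_\infty\le x+\|v\|_\infty+(1-p)\|Uv\|_\infty$.

(b) Work under $P$, with all sums over $t<\zeta$. Put $\xi_t=(P'_{X_tX_{t+1}}/P_{X_tX_{t+1}})^{1/2}-1$. Given the past, $\xi_t$ has mean $-d^2_{X_t}$ and second moment at most $2d^2_{X_t}$. Hence
$$\mathbb E\sum\xi_t^2\le2c_0,\qquad\mathbb E\Big|\sum\xi_t\Big|\le\sqrt{2c_0}+c_0 .$$
When $\sum\xi_t^2\le1/4$, the likelihood ratio $\prod(1+\xi_t)^2$ is at least $\exp(2\sum\xi_t-2\sum\xi_t^2)$. For small $c_0$, the ratio is thus at least $7/8$ with probability at least $7/8$. This bounds the total variation distance by $1/4$.

(c) Markov's inequality gives $\mathbb P_j(W\le4\|Uv\|_\infty)\ge3/4$ for all $j$. By (b), the same event has probability at least $1/2$ under $P'$. Applying (a) to $P'$, and using $\|v\|_\infty\le\|Uv\|_\infty$, gives $\|U'v\|_\infty\le10\|Uv\|_\infty$. The conclusion of (b) is symmetric, so the reverse inequality follows in the same way. ∎

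### A.3 Proof of Lemma 3

In each part we exhibit an alternative with $Nd^2\le1/8$ and apply Lemma 1.

(a) Move $r$ by Euclidean distance $\sigma_r/\sqrt N$ along the row of $U$ with the largest norm. The corresponding value changes by $\rho/\sqrt N$.

(b) Let $t=1/(8N)$, and replace row $i$ by $(1-t)P_i+te_j^\top$. Then $d^2\le t$ and $\theta'_i-\theta_i=\gamma tU'_{ii}(\theta_j-P_i\theta)$. By (1) and $1-\gamma\le1/U_{ii}$,
$$\frac1{U'_{ii}}=\frac{1-t}{U_{ii}}+t(1-\gamma h_{ji})\le\frac1{U_{ii}}+t(1-h_{ji}).$$
This proves the first claim. For the second, take $i$ with $U_{ii}=G$ and use $\max_j|\theta_j-P_i\theta|\ge\|\theta\|_{\rm sp}/2$.

(c) Let $G_0=\max_iU^0_{ii}\le\min(G,2N)$. If $\nu_0\sqrt N\le G_0\|\theta\|_{\rm sp}$, then $\gamma\nu_0/\sqrt N\le G_0s/N\lesssim m$ by (b).

Otherwise, let $\ell$ attain the maximum in $\nu_0$, and use the tilt of [1] with $U^0$ in place of $U$:
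$$P'_{ij}=P_{ij}\Big(1+c\,\frac{U^0_{\ell i}(\theta_j-P_i\theta)}{\nu_0\sqrt N}\Big).$$
For $c\le1$ this is a transition matrix. Bounding Hellinger distance by chi-squared divergence gives $d^2\le c^2/N$.

The vector $v=\gamma(P'-P)\theta$ is nonnegative, and $(U^0v)_\ell=c\gamma\nu_0/\sqrt N$. For small $c$, Lemma 2(c) applies with discount factor $\gamma_0$. Therefore
$$\|\theta'-\theta\|_\infty=\|U'v\|_\infty\ge\|(I-\gamma_0P')^{-1}v\|_\infty\ge\|U^0v\|_\infty/10.\qquad∎$$

## Appendix B. Proofs of auxiliary lemmas for Theorem 2

### B.1 Proof of Lemma 4

For $j\in[k]$, give the point $j^2$ the weight $j^2\binom{2k}{k+j}$. Let $\mu_+$ and $\mu_-$ be the normalized restrictions to odd and even $j$, respectively.

A finite difference of order $2k$ annihilates polynomials of lower degree, so
$$\sum_{j=-k}^k(-1)^j\binom{2k}{k+j}j^{2l}=0\qquad(0\le l<k).$$
The cases $l\ge1$ show that the two restrictions have equal mass and equal moments up to order $k-2$. By the formula for the binomial variance, each mass is $k4^k/8$. The case $l=0$ gives
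$$\mathbb E_{\mu_+}[1/x]-\mathbb E_{\mu_-}[1/x]=\frac{\binom{2k}k/2}{k4^k/8}\ge2k^{-3/2}.\qquad∎$$

### B.2 Proof of Lemma 5

We use the upper bound in Lemma 1. Since $\sigma_r=0$, we may assume $r'=r$, and then $\|\theta'-\theta\|_\infty\le2H$. Alternatives with $Nd^2\ge\log H$ therefore contribute at most $2$. For the others, $d$ is below any prescribed constant because $N\ge C\log^2(eH)$.

Let $v=|(P'-P)\theta|$ and $W=\sum_{t<\zeta}v(X_t)$. From any state, the value of the next state is deterministic unless there is a jump. Hence $\sigma_j\le\|\theta\|_{\rm sp}/\sqrt N$. By (4),
$$\|v\|_2\le x:=\frac{C\log H}{Np_0}.$$

**Starting from a uniform hub.** Under $P$, the chain is at a given hub or one of its leaves at time $t$ with probability at most $(t+1)/T$. The vector of discounted expected visits thus has entries at most $H^2/T$ and sum $H$, so its Euclidean norm is at most one. It follows that $\mathbb EW\le x$ and that Lemma 2(b) applies. Hence $\mathbb P'(W\le4x)\ge1/2$.

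Call hub $i$ *safe* if $\mathbb P'_i(W\le4x)\ge1/4$. By averaging, at least a third of the hubs are safe.

**Reaching a safe hub.** Call a leaf $j$ *typical* if $d_j^2\le10d^2/B$. At least $90\%$ of the leaves of each hub are typical. The rows $P_j$ and $P'_j$ are within $\sqrt2d_j$ in total variation, and $B\ge p_0^{-2}$. So under $P'$:

- every leaf moves to a hub with probability at least $1/2$;
- every hub moves to a typical leaf with probability at least $1/2$;
- every typical leaf moves to a safe hub with probability at least $p_0/3-\sqrt{20}\,d\,p_0\ge p_0/6$.

From every state $j$, we conclude that $\mathbb P'_j(W\le7x)\ge p_0/96$. By (4) and Lemma 2(a),
$$\|\theta'-\theta\|_\infty\le\|U'v\|_\infty\lesssim x/p_0\lesssim Nk^4\log H\lesssim N\log^5H.\qquad∎$$

## Appendix C. Proofs of auxiliary lemmas for Theorem 3

### C.1 Proof of Lemma 6

Call $e=(i,a)\in[D]\times[K]$ a *slot*. Let $x=(x_e)$ be an array of independent observations, with $x_{(i,a)}$ drawn at state $i$. A walk that reads slot $(i,a)$ on its $a$-th departure from $i$ has the law of the true chain.

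Let $\mathcal J$ be the set of slots read, and let $\alpha_e=\mathbb P(e\in\mathcal J)$. Then $\alpha_{(i,a)}=\mathbb P(Z_i\ge a)\le w_i/a$.

Let $f(x)$ be the average of $\Phi$ over the starting state and the auxiliary randomness. Write $f=\sum_If_I$ for its Hoeffding decomposition over sets $I$ of slots, and $\|\cdot\|$ for the $L^2$ norm. Let $\mathsf Sf$ be the average of $f$ over all ways to fill the slots of each state with distinct observations from the batch. Then $\langle\Phi\rangle=\mathsf Sf$, which proves unbiasedness.

**Step 1: averaging damps higher orders.** Assign to slot $(i,a)$ its own group of $\lfloor n/(aL)\rfloor$ observations at $i$. The groups can be disjoint because $\sum_{a\le K}1/a\le L$. Let $\lambda_e$ be the reciprocal of the group size, so that $\lambda_{(i,a)}\le2aL/n\le1/2$. Put $\lambda^I=\prod_{e\in I}\lambda_e$.

Average $f_I$ over all choices of one observation from each group. The resulting variables are orthogonal for different $I$, with second moments $\lambda^I\|f_I\|^2$. Averaging further over permutations of the observations at each state produces $\mathsf Sf_I$. By Jensen's inequality, for any family $\mathcal I$ of sets,
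$$\mathbb E\Big(\sum_{I\in\mathcal I}\mathsf Sf_I\Big)^2\le\sum_{I\in\mathcal I}\lambda^I\|f_I\|^2.\tag{14}$$

**Step 2: revealment.** This step is a weighted version of the argument in [16]. Let $\beta=\max_e\lambda_e\alpha_e\le2L\|w\|_\infty/n$. For $k\ge1$, define
$$F=\sum_{|I|=k}\lambda^If_I,\qquad\Gamma_k=\sum_{|I|=k}\lambda^I\|f_I\|^2.$$
Let $\mathcal F$ be generated by the starting state, the auxiliary randomness, and the slots read together with their contents. Given $\mathcal F$, the unread slots are independent and have their original laws.

As a function of the unread slots, $F$ has constant part $\mathbb E[F|\mathcal F]$. Its components of order $k$ are exactly the terms $\lambda^If_I$ with $I\cap\mathcal J=\emptyset$. Thus
$$\mathbb E[F^2|\mathcal F]\ge\mathbb E[F|\mathcal F]^2+\sum_{|I|=k,\ I\cap\mathcal J=\emptyset}(\lambda^I)^2\|f_I\|^2 .$$
Taking expectations,
$$\big\|\mathbb E[F|\mathcal F]\big\|^2\le\sum_{|I|=k}(\lambda^I)^2\|f_I\|^2\sum_{e\in I}\alpha_e\le k2^{1-k}\beta\,\Gamma_k .$$
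Since $\Phi$ is $\mathcal F$-measurable, $\Gamma_k=\mathbb E[\Phi F]=\mathbb E[\Phi\,\mathbb E[F|\mathcal F]]$. Cauchy–Schwarz gives $\Gamma_k\le k2^{1-k}\beta\,\mathbb E\Phi^2$. Summing over $k$,
$$\sum_{I\ne\emptyset}(|I|+1)\lambda^I\|f_I\|^2\le16\beta\,\mathbb E\Phi^2.\tag{15}$$
Together with (14), this proves (8).

**Step 3: the martingale.** For a slot $e=(i,a)$ containing $(R,X')$, let $\xi_e=R+\gamma\theta(X')-\theta_i$. It has mean zero and variance $\varsigma_e^2:=\varsigma_i^2$.

Let $A^e(x)=\mathbb P(e\in\mathcal J\mid x)$. This does not depend on $x_e$, because the decision to read a slot precedes the reading. For $\Phi=M_\tau$, we have
$$f=\sum_eA^e\xi_e,\qquad f_I=\sum_{e\in I}A^e_{I\setminus\{e\}}\,\xi_e .$$

The constant part vanishes, and the first-order part is $\sum_e\alpha_e\xi_e$. Its image under $\mathsf S$ is $\sum_iw_i\bar\xi_i$, where $\bar\xi_i$ is the batch average at state $i$. This has variance $\sum_iw_i^2\varsigma_i^2/n$.

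For the higher orders, apply Cauchy–Schwarz and then (15) with $\Phi=\mathbf 1\{e\in\mathcal J\}$:
$$\sum_{|I|\ge2}\lambda^I\|f_I\|^2\le\sum_e\lambda_e\varsigma_e^2\sum_{I\ne\emptyset}(|I|+1)\lambda^I\|A^e_I\|^2\le16\beta\sum_e\lambda_e\alpha_e\varsigma_e^2 .$$
Finally,
$$\sum_a\lambda_{(i,a)}\alpha_{(i,a)}\le\frac{2L}n\sum_aa\,\mathbb P(Z_i\ge a)\le\frac{2L}n\,\mathbb EZ_i^2.$$
Combining these bounds with (14) proves (9). ∎

### C.2 Proof of Lemma 7

The design used in a round depends only on $\tilde r$ and on earlier rounds. If $\|w\|_\infty\le u$, then (8) and $\mathbb EZ_i^2\le Ku$ give $\operatorname{Var}\langle Z_i\rangle\le32c_1u^2$.

Take a union bound over states, rounds and candidates. With probability at least $1-\delta/4$, all survival estimates are accurate to $1/8$, and all load estimates made while $\|w\|_\infty\le u$ are accurate to $u/8$. We work on this event.

(a) We show by induction that $\|w\|_\infty\le u$ when the loop for $u$ begins. This is trivial for $u=K$.

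Adding a rule can only decrease loads. A state deleted from $\mathcal B$ has load at most $u/2$, and a retained state has load at least $u/4$. Once the cap $(\mathcal B,u)$ is added, the total load of $\mathcal B$ is at most $u|\mathcal B|/8$. The next repetition therefore retains at most half of $\mathcal B$. So $\mathcal B$ is empty at the end of the loop, and $\|w\|_\infty\le u/2$.

Thus $\|w\|_\infty\le\bar w$ after step 1. On success, at least half of the starting states survive with probability at least $3/8$, which gives $\mathbb P(\tau=K)\ge3/16$.

(b) Suppose that the search fails. Take a state that survives the final list of rules with probability at least $5/8$. It survives every earlier list with at least that probability, so it was never removed from $\mathcal S$. This contradicts $\mathcal S=\emptyset$. ∎

### C.3 Proof of Lemma 8

The proof rests on a tradeoff. A state with $U_{ii}\approx\kappa N$ can cause a load proportional to $\kappa$, but it forces nearby values to agree to within order $m/\kappa$.

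Define the *level* $\kappa(i)$ as the largest power of two not exceeding $\min\{\sqrt N,\max(1,U_{ii}/N)\}$. There are $J_0\le L$ possible levels. Set $J=100J_0$, and note that $JK\le N$.

**Step 1: fluctuations after a visit.** We claim that, starting from a state $i$ of level $\kappa$,
$$\max_{t\le N}|M_t^\circ|\lessapprox\sqrt N\,m/\kappa\quad\text{with probability at least }1-1/J.\tag{16}$$
The increments of $M^\circ$ are bounded by $s\lessapprox m$. For $\kappa=1$, the claim thus follows from Doob's inequality.

For $\kappa>1$, we have $U_{ii}\ge\kappa N$. Let $\varphi_j=1-h_{ji}$. By (1), $P\varphi\le\varphi+1/U_{ii}$. So $\varphi(X_t)+(N-t)/U_{ii}$ is a nonnegative supermartingale for $t\le N$, with initial value at most $1/\kappa$. Let $t_*$ be the first time at which $\varphi(X_t)>2J/\kappa$. The maximal inequality gives $\mathbb P(t_*\le N)\le1/(2J)$.

Put $\psi_j=\gamma(\theta_j-P_i\theta)$. Lemma 3(b) gives $|\psi_j|\lesssim m(1/\kappa+\varphi_j)$. The increments of $M^\circ$ equal $\psi(X_{t+1})-(P\psi)(X_t)$. They are $O(Jm/\kappa)$ while $t+1<t_*$, and the one with $t+1=t_*$ is at most $s$. Hence
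$$\mathbb E(M^\circ_{t_*\wedge N})^2\lesssim NJ^2m^2/\kappa^2+s^2 .$$
Doob's inequality and $\kappa\le\sqrt N$ prove (16).

**Step 2: choosing $g_0$ and $\Lambda$.** The number $g$ is a weighted average of the entries of $r$. By (12), some grid point $g_0$ satisfies
$$K|g_0-g|\le\Delta+K\|\tilde r-r\|_\infty\lessapprox m.$$
Fix this $g_0$. By (13), for each level $\kappa$ there is a grid value
$$\Lambda_\kappa\lessapprox\sqrt N\,m/\kappa$$
with the following property: a $K$-step path obeys the sum rule whenever its martingale $M^\circ$ stays within twice the bound in (16). Here we use $\Delta\lessapprox m$, and the fact that the largest grid value $K\Delta$ imposes no restriction.

If $H<JK$, take the candidate $(g_0,\Lambda_1,K)$. It generates no caps, and every starting state survives with probability at least $0.99$. Moreover $K\Lambda_1\lessapprox N^{3/2}m\le N^{5/2}m/H$. So we may assume that $H\ge JK$.

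**Step 3: choosing a level and a starting law.** Let $\pi=(1-\gamma)e_1^\top U$. This is a probability vector with $\pi_i\le U_{ii}/H$ and $\gamma\pi P\le\pi$. Since $JK\le H$, we have $\pi P^t\le4\pi$ for all $t\le JK$.

Run the chain from $\pi$. Independently draw $a$ uniformly from $\{0,\dots,J-1\}$, and call $[aK,(a+1)K]$ the *window*. Let $\bar\kappa=\max_{t\le aK}\kappa(X_t)$. Consider two events:

- (i) no state visited in the window has level above $\bar\kappa$;
- (ii) the path in the window obeys the sum rule with parameters $(g_0,\Lambda_{\bar\kappa})$.

The running maximum of the level increases in at most $J_0$ windows, so (i) fails with probability at most $0.01$. For (ii), apply (16) at the first visit to each level and take a union bound. The window lies within $N$ steps after the first visit to level $\bar\kappa$. So (ii) also fails with probability at most $0.01$.

The values taken by $\bar\kappa$ with probability at least $1/(2J_0)$ have total probability at least $1/2$. For one such value $\kappa$, both events therefore hold with conditional probability at least $0.96$.

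Let $\mu$ be the law of $X_{aK}$ given $\bar\kappa=\kappa$. The conditioning involves only the past, so the window is then a Markov chain started from $\mu$. Its expected number of departures from a state $i$ is at most
$$2J_0\cdot4K\pi_i\le8J_0KU_{ii}/H.\tag{17}$$

**Step 4: choosing $\bar w$.** If $2\kappa>\sqrt N$, take $\bar w=K$. There are no caps, the survival probability from $\mu$ is at least $0.96$, and $\bar w\Lambda_\kappa\lessapprox Nm$.

Otherwise, every state of level at most $\kappa$ has $U_{ii}<2\kappa N$. By (17), the expected number of departures from such a state is at most $w_*=16J_0K\kappa N/H$. By Markov's inequality, the probability that (i) holds and a given cap $(\mathcal B,u)$ with $u\ge\bar w$ is broken is at most $8w_*/\bar w$.

Let $\bar w$ be the smallest power of two that is at least $\max\{1,CL^3w_*\}$, or $K$ if that is smaller. In the latter case there are no caps. In the former, any list of $O(L^3)$ caps lowers the survival bound by at most $0.06$.

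For every list, the walk from $\mu$ thus survives with probability at least $0.9$, and so does the walk from some single state. Finally,
$$\bar w\Lambda_\kappa\lessapprox\Big(1+\frac{\kappa N^2}H\Big)\frac{\sqrt N\,m}\kappa\le m\Big(N+\frac{N^{5/2}}H\Big).\qquad∎$$
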